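# Sharp Lower Bounds for the Second Eigenvalue of the Composite Iteration in Fair Risk Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The composite iteration of Pazdera, Schumacher and Werker (2017) computes the efficient and financially fair division of a risk. It needs a single step for equicautious HARA collectives, and its authors asked whether the second eigenvalue of its linearization measures departure from that case. We answer this question for a fixed nondegenerate risk $X$ with compact support in $(0,\infty)$, shared by three or more agents. Relative risk aversions are assumed to be bounded, bounded away from zero, and to have $r\ge1$ bounded derivatives in log wealth. Let $\Lambda$ be the supremum of the eigenvalue over claim values. Consider the collectives at $L^2$ distance at least $\delta$ from a common constant relative risk aversion, on a compact interval of attainable wealth levels. For small $\delta$, the infimum of $\Lambda$ over these collectives is

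$$\delta^2\min_{\omega_0\le\omega\le\delta^{-1/r}}\big(1-|E^QX^{\mathrm i\omega}|^2\big),$$

up to constant factors in the value and in the upper frequency limit. Here $Q$ is the pricing measure and $\omega_0=2\pi/\log(\max X/\min X)$. The constants do not depend on the number of agents. Hence a quadratic lower bound holds exactly when $\log X$ satisfies Cramér's condition. For finitely many outcomes, the best exponent is determined by Diophantine approximation. We also find all collectives of three or more agents for which the iteration always ends in one step.

**Keywords:** risk sharing, financial fairness, aggregation, rate of convergence, Cramér's condition, small divisors.

## 1 Introduction

The subject of this paper is the relation between the preferences of a collective and the effort needed to compute its risk-sharing rule. Think of a pension fund that divides an uncertain portfolio value among groups of participants. The division should be Pareto efficient, and the market value of each group's allotment should equal that group's claim. Suppose that the fund computes the division iteratively, and finds that convergence is very fast however the claims are distributed. May it conclude that the participants have nearly the same attitude to risk? We show that the answer depends on arithmetic properties of the possible outcomes.

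Pareto efficient and financially fair (PEFF) rules go back to Gale (1977) and Bühlmann and Jewell (1979). Pazdera, Schumacher and Werker (2017), henceforth PSW, compute them by alternating between market clearing and fairness. They prove global convergence, and they identify the asymptotic convergence factor as the second eigenvalue $\lambda$ of a Jacobian matrix. This eigenvalue vanishes for *equicautious HARA* collectives, in which the risk tolerances are affine functions of wealth with a common slope. In their last section, PSW ask how far $\lambda$ can serve as a quantitative measure of nonequicautiousness, or of the failure of preferences to aggregate.

The two versions of the question have different answers. For aggregation the answer is positive and elementary: $\sqrt\lambda/(1-\lambda)$ is the sensitivity of the group's marginal utility to a redistribution of claims (Prop. 4.2). For nonequicautiousness one needs a lower bound on the eigenvalue in terms of individual preferences. No such bound holds for every claim vector, since identical agents with equal claims always give $\lambda=0$. We therefore work with the supremum $\Lambda$ over claim vectors.

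Our main result, Thm. 5.5, gives the best lower bound for $\Lambda$, up to constants, for every nondegenerate risk with compact support in $(0,\infty)$. It applies to three or more agents whose relative risk aversions lie in a fixed compact subset of $(0,\infty)$ and have $r$ uniformly bounded derivatives in log wealth. Let $\Delta$ be the $L^2$ distance of the collective from equicautiousness on a compact interval of attainable wealth levels. The theorem has the following consequences.

- A bound $\Lambda\ge c\Delta^2$ holds if and only if $\log X$ satisfies Cramér's condition under the pricing measure.
- If $\log X$ is supported on a lattice, then $\Lambda$ can vanish while $\Delta>0$. The risk in the numerical example of PSW is of this kind.
- For $m\ge3$ outcomes, a bound $\Lambda\ge c\Delta^e$ requires $e\ge2+2/(r(m-2))$. Every larger exponent is valid for almost all choices of the outcomes.

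The restriction to three or more agents is necessary (Example 6.4).

The exact theory of aggregation is classical. Gorman (1953) relates aggregation to parallel linear Engel curves. The role of equicautious HARA utilities is established by Wilson (1968), Pollak (1971), Brennan and Kraus (1978), and Amershi and Stoeckenius (1983). These characterizations let prices or aggregate outcomes vary over a continuum, and they do not give error bounds. Here both the risk and the pricing measure are fixed, and aggregation is only approximate. Hara, Huang and Kuzmics (2007) express the curvature of sharing rules through differences in cautiousness, and we use their identity. Jensen and Nielsen (2016) and Schumacher (2018) compare linear with nonlinear rules for given preferences. Niakh (2023) proves convergence of the composite iteration for insurance pools. We know of no earlier lower bound on the eigenvalue in terms of a distance from equicautiousness.

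Three further ideas come from elsewhere. The description of the convergence factor by a symmetric eigenvalue problem is familiar from matrix scaling (Knight, 2008). Periodic factors are known to appear when a utility function is required to be invariant under only a discrete set of shifts; see Abbas and Aczél (2010). The trade-off between smoothness and small divisors is standard for difference equations on the circle (Herman, 1979). Our main step is to reduce the nonlinear risk-sharing problem to such a linear problem with an error of order $\sqrt\Lambda$. An expansion around an equicautious collective would not suffice, because its remainder can exceed a leading term that has been multiplied by a small divisor.

Sections 2 and 3 set out the model and the problem, and Section 4 collects basic estimates. The main theorem is proved in Section 5. Section 6 treats one-step convergence, Section 7 treats risks with finitely many outcomes, and Section 8 lists open questions.

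## 2 Notation and assumptions

A risk $X$ is shared by $n\ge2$ agents. Expectations are always taken under the pricing measure $Q$ and are written $E$. We write $\|\cdot\|$ for the norm of $L^2(Q)$, and $\operatorname{sd}(Z)=\|Z-EZ\|$. A function of the outcome $x$ is identified with its value at $X$.

**Assumption 2.1** The utility function $u_i$ is of class $C^2$ on $(b_i,\infty)$, where $-\infty\le b_i<\infty$. It satisfies $u_i''<0$, $u_i'(b_i+)=\infty$, and $u_i'(\infty)=0$.

**Assumption 2.2** The support $A$ of the law of $X$ under $Q$ is a compact subset of $(b,\infty)$, where $b=\sum_ib_i$. It contains at least two points.

Put $x_-=\min A$ and $x_+=\max A$. A *claim vector* is a vector $v$ with $v_i>b_i$ and $\sum_iv_i=EX$. The risk tolerance of agent $i$ is $T_i=-u_i'/u_i''$. The inverse of $-\log u_i'$ is denoted by $f_i:\mathbb R\to(b_i,\infty)$, so that $f_i'=T_i\circ f_i$. A random variable is *lattice* if its support lies in a set of the form $c+d\mathbb Z$.

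For the quantitative results we take all $b_i=0$, and we write $\gamma_i(y)=y/T_i(y)$ for relative risk aversion. Fix an integer $r\ge1$ and a number $M\ge2$.

**Assumption 2.3** All $b_i$ are zero, and the functions $g_i(w)=\gamma_i(e^w)$ are of class $C^r$ on $\mathbb R$, with

$$1/M\le g_i\le M,\qquad |g_i^{(k)}|\le M\quad(1\le k\le r).$$

The set of collectives $u=(u_1,\dots,u_n)$ that satisfy Assumptions 2.1 and 2.3 is denoted by $\mathcal U_n$. In this setting we put

$$\ell=\log X,\qquad \ell_\pm=\log x_\pm,\qquad L=\ell_+-\ell_-,\qquad \omega_0=2\pi/L,$$

and we define

$$\chi(\omega)=Ee^{\mathrm i\omega\ell},\qquad \kappa(N)=\min_{\omega_0\le\omega\le N}\big(1-|\chi(\omega)|^2\big)\quad(N\ge\omega_0).\tag{2.1}$$

The function $\kappa$ is nonincreasing. It is positive everywhere if and only if $\ell$ is nonlattice. It is bounded away from zero if and only if *Cramér's condition* $\limsup_{\omega\to\infty}|\chi(\omega)|<1$ holds. This is the case, for instance, when the law of $X$ has a nonzero absolutely continuous part.

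## 3 The stability problem

### 3.1 The composite iteration

Following Borch (1962), efficient rules are parametrized by weights $\alpha_i=e^{a_i}$ through

$$y_i(x)=f_i\big(a_i+t(x;a)\big),\qquad \sum_iy_i(x)=x.\tag{3.1}$$

The function $J=e^{-t}$ is the marginal utility of the group. Write

$$R_i(x)=T_i(y_i(x)),\qquad R=\sum_iR_i,\qquad s_i=R_i/R,\qquad \tau_i=ER_i,\qquad p_i=R_i/\tau_i .$$

Implicit differentiation of (3.1) gives

$$\frac{\partial t}{\partial x}=\frac1R,\qquad \frac{\partial t}{\partial a_i}=-s_i,\qquad y_i'=s_i.\tag{3.2}$$

For a claim vector $v$, the composite iteration mapping $\varphi$ sends $\alpha$ to the weights $e^{\tilde a_i}$ defined by $Ef_i(\tilde a_i+t(X;a))=v_i$. Its normalization to the unit simplex is called $\psi$.

**Theorem 3.1** (PSW, Props. 5.8 and 7.1, Cors. 5.10 and 5.11) *Under Assumptions 2.1 and 2.2, every claim vector $v$ determines a positive fixed point of $\varphi$, unique up to scaling. It is characterized by $Ey_i(X)=v_i$ for all $i$, and the iterates of $\psi$ converge to its normalization. The Jacobian of $\varphi$ at this point is similar to the matrix*

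$$\Pi_{ik}=\frac1{\tau_i}E\Big[\frac{R_iR_k}{R}\Big].$$

### 3.2 Definitions

Let $\lambda(v)$ be the second largest eigenvalue of $\Pi$, and put

$$\Lambda(u)=\sup_v\lambda(v).$$

Within $\mathcal U_n$, the equicautious HARA collectives are those with a common constant relative risk aversion. Only wealth levels below $x_+$ can affect the iteration. We therefore fix a compact interval $K\subset(0,x_+)$ of positive length.

**Definition 3.2** The *nonequicautiousness* of $u\in\mathcal U_n$ on $K$ is

$$\Delta_K(u)=\min_{\gamma\in\mathbb R}\ \max_i\Big(\int_K|\gamma_i(y)-\gamma|^2\,dy\Big)^{1/2}.$$

**Problem 3.3** Determine the behavior, as $\delta\downarrow0$, of

$$\mu_n(\delta)=\inf\{\Lambda(u)\mid u\in\mathcal U_n,\ \Delta_K(u)\ge\delta\}.$$

Remark 5.9 explains why the distance is measured through $\gamma_i$ rather than through the cautiousness $T_i'$.

## 4 Preliminaries

The first two results need only Assumptions 2.1 and 2.2. The matrix $\Pi$ is stochastic with positive entries. It is self-adjoint for the inner product $\langle z,z'\rangle=\sum_i\tau_iz_iz_i'$, and

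$$\langle z,\Pi z\rangle=E\Big[\frac1R\Big(\sum_iR_iz_i\Big)^2\Big].\tag{4.1}$$

Hence $0\le\lambda<1$, and $\lambda$ is the maximum of (4.1) subject to $\sum_i\tau_iz_i=0$ and $\langle z,z\rangle=1$.

**Lemma 4.1** *For $i\ne k$ and any bounded random variable $q$,*

$$E\Big[\frac{(p_i-p_k)^2}{R}\Big]\le\lambda\Big(\frac1{\tau_i}+\frac1{\tau_k}\Big),\qquad \lambda\le\sum_j\tau_jE\Big[\frac{(p_j-q)^2}{R}\Big].\tag{4.2}$$

*Proof.* For the first inequality, take $z_i=1/\tau_i$, $z_k=-1/\tau_k$, and all other entries zero. For the second, note that $\sum_jR_jz_j=\sum_j\tau_jz_j(p_j-q)$ when $\sum_j\tau_jz_j=0$, and apply the Cauchy–Schwarz inequality. □

Preferences aggregate when $J$ depends on the claims only through a constant factor. The next proposition shows that $\lambda$ measures the local failure of this property. To make $t$ a function of $v$, normalize the weights by $\sum_ia_i=0$.

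**Proposition 4.2** *The PEFF weights are $C^1$ functions of $v$. Let $\dot t$ be the derivative of $t=-\log J$ in a direction $\dot v\ne0$ with $\sum_i\dot v_i=0$. Then*

$$\max_{\dot v}\ \frac{\min_{c\in\mathbb R}E[R(\dot t-c)^2]}{\sum_i\dot v_i^2/\tau_i}=\frac{\lambda}{(1-\lambda)^2}.$$

*Proof.* By Thm. 3.1, the mapping $a\mapsto(Ey_i(X))_i$ is a bijection from $\mathbb R^n$ modulo constants onto the claim vectors. By (3.2), its derivative is $\dot v_i=\tau_i((I-\Pi)\dot a)_i$. Since $\lambda<1$, the inverse function theorem applies.

Adding a constant to $\dot a$ does not change the quotient, so we may compute it with $\sum_i\tau_i\dot a_i=0$. Then $\dot t=-\sum_is_i\dot a_i$ satisfies $E[R\dot t]=0$. By (4.1), the quotient equals

$$\frac{\langle\dot a,\Pi\dot a\rangle}{\langle(I-\Pi)\dot a,(I-\Pi)\dot a\rangle}.$$

The result follows by diagonalizing $\Pi$. □

From here to the end of Section 5, Assumption 2.3 is in force. A change of monetary unit preserves $\mathcal U_n$, $\Lambda$ and $\kappa$, and multiplies $\Delta_K$ by a constant, so we take $EX=1$. The letter $C$ denotes positive constants that depend only on the law of $X$ and on $r$, $M$, $K$. In particular, they do not depend on $n$. We write $F\asymp G$ when $C^{-1}G\le F\le CG$. The oscillation of a function of $x$ is taken over $[x_-,x_+]$.

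**Lemma 4.3** *Let $t$ arise from (3.1) for some weights.*

*(i) If $Z=f_i(c+t)$ for a constant $c$, then $Z\asymp T_i(Z)\asymp EZ$. In particular, $y_i(X)\asymp R_i\asymp\tau_i\asymp v_i$ and $R\asymp1$.*

*(ii) The function $\log(T_i\circ f_i)$ is $C$-Lipschitz.*

*(iii) If $U$ and $V$ have oscillation at most $C$, then*

$$\Big\|\frac{e^U}{Ee^U}-\frac{e^V}{Ee^V}\Big\|\le C'\operatorname{sd}(U-V).$$

*Proof.* We have $R(x)\ge x/M$, so $t$ has oscillation at most $ML$ by (3.2). The derivative of $\log f_i$ is $1/\gamma_i(f_i)\le M$. Thus $Z$ lies within a factor $e^{M^2L}$ of its mean, which gives (i). The derivative in (ii) is $1/g_i-g_i'/g_i^2$, evaluated at $\log f_i$, and this is bounded. For (iii), we may assume $EU=EV=0$. Both variables are then bounded by $C$, and the exponential function is Lipschitz and bounded away from zero on $[-C,C]$. □

## 5 Main results

The lower bound is obtained in two stages. A small value of $\Lambda$ forces each $\gamma_i$ to be almost constant on scaled copies of the support of $X$. A Fourier estimate then determines how close to constant $\gamma_i$ must be on $K$. A family of examples shows that the resulting bound is sharp.

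### 5.1 From the eigenvalue to risk aversion

The following lemma is a quantitative form of Gorman's argument on Engel curves.

**Lemma 5.1** *Let $u\in\mathcal U_3$ satisfy $\Lambda(u)=\varepsilon^2\le\frac12$, and fix $\bar c\in(\frac13,1)$. Then, with constants that may also depend on $\bar c$, for all $i$ and $k$,*

$$\operatorname{sd}\big(\gamma_i(cX)\big)\le C\varepsilon/\sqrt c\qquad(0<c\le\bar c),\tag{5.1}$$

$$\operatorname{sd}\big(\log u_i'(X/3)-\log u_k'(X/3)\big)\le C\varepsilon.\tag{5.2}$$

*Proof. Step 1: the group's marginal utility is almost independent of the claims.* Let $t_v$ be the function $t$ for the claim vector $v$. Put $v^\circ=(\frac13,\frac13,\frac13)$ and $t^\circ=t_{v^\circ}$. At the point $v^\circ+\theta(v-v^\circ)$, where $0\le\theta<1$, every claim is at least $(1-\theta)/3$. Prop. 4.2 and Lemma 4.3(i) therefore give $\operatorname{sd}(\dot t)\le C\varepsilon(1-\theta)^{-1/2}$ along this segment. Integration over $\theta$ yields

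$$\operatorname{sd}(t_v-t^\circ)\le C\varepsilon\qquad\text{for all }v.\tag{5.3}$$

*Step 2: the Engel curves are almost parallel.* For $c>0$, let $Z_i(c)=f_i(\hat a_i(c)+t^\circ)$, where $\hat a_i(c)$ is chosen so that $EZ_i(c)=c$. Then $Z_i(c)\asymp c$, and

$$\frac{d}{dc}Z_i(c)=q_i(c):=\frac{T_i(Z_i(c))}{ET_i(Z_i(c))}\asymp1 .$$

Fix $v$, with PEFF allotments $Y_i=f_i(a_i+t_v)$, and put

$$D=(a_i+t_v)-(\hat a_i(v_i)+t^\circ).$$

By the mean value theorem, $Y_i-Z_i(v_i)=VD$ with $V\asymp v_i$. Both allotments have mean $v_i$, so $E[VD]=0$. Consequently

$$|ED|=\frac{|E[V(D-ED)]|}{EV}\le C\operatorname{sd}(D).$$

Together with (5.3), this gives $\|D\|\le C\varepsilon$. By Lemma 4.3, it follows that $\|p_i-q_i(v_i)\|\le C\varepsilon$.

Now let $i\ne k$, and let $c,c'>0$ satisfy $c+c'<1$. Give the claims $c$ and $c'$ to agents $i$ and $k$, and the remainder to the third agent. The first inequality in (4.2) yields

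$$\|q_i(c)-q_k(c')\|\le C\varepsilon\big(c^{-1/2}+c'^{-1/2}\big).\tag{5.4}$$

*Step 3: the Engel curves are almost proportional to $X$.* Take $c'=(1-\bar c)/2$ and $q=q_1(c')$. From (5.4) we obtain

$$\|q_i(c)-q\|\le C\varepsilon/\sqrt c\qquad(0<c\le\bar c)$$

for every $i$; when $i=1$, compare both terms with $q_2(c')$. Since $Z_i(0+)=0$, integration gives $\|Z_i(c)-cq\|\le C\varepsilon\sqrt c$. The variables $Z_i(\frac13)$ are the PEFF allotments for $v^\circ$, so they add up to $X$. Hence $\|X-q\|\le C\varepsilon$, and for $0<c\le\bar c$,

$$\|Z_i(c)/c-X\|+\|q_i(c)-X\|\le C\varepsilon/\sqrt c.\tag{5.5}$$

*Step 4: conclusion.* By the definition of $q_i$,

$$\gamma_i(Z_i(c))=\frac{c}{ET_i(Z_i(c))}\cdot\frac{Z_i(c)/c}{q_i(c)} .$$

The first factor is a constant not exceeding $M$. By (5.5), the second is within $C\varepsilon/\sqrt c$ of $1$ in $L^2(Q)$. Since $|g_i'|\le M$, we also have

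$$|\gamma_i(Z_i(c))-\gamma_i(cX)|\le C|Z_i(c)/c-X|.$$

This proves (5.1).

Finally, $\log u_i'(Z_i(\frac13))+t^\circ$ is constant, and $\log u_i'$ is $M$-Lipschitz in log wealth. So (5.5) gives $\operatorname{sd}(\log u_i'(X/3)+t^\circ)\le C\varepsilon$ for each $i$, which implies (5.2). □

**Lemma 5.2** *If $u_S$ consists of three members of $u\in\mathcal U_n$, then $\Lambda(u_S)\le\Lambda(u)$.*

*Proof.* Fix weights for the agents in $S$, and let $a_k\to-\infty$ for $k\notin S$. The function $t$ is bounded above by the corresponding function for $u_S$. Thus the allotments and tolerances of the other agents tend to zero uniformly on $A$, and those of the agents in $S$ tend to their values for $u_S$.

The matrix $\Pi$ is similar to the symmetric matrix with entries $E[R_iR_k/R]/\sqrt{\tau_i\tau_k}$. Its principal submatrix indexed by $S$ converges to the corresponding matrix for $u_S$. By Cauchy interlacing, the second eigenvalue of this submatrix is at most $\Lambda(u)$. □

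### 5.2 A Fourier estimate

The information in (5.1) concerns only a limited range of wealth. Multiplying $g_i$ by a cutoff function would introduce an error that is not of order $\varepsilon$. We first approximate $g_i$ by a periodic function instead.

**Lemma 5.3** *Let $W=[w_1,w_2]$ have length at least $2L$, and let $H=[w_1-\ell_+,\bar h]$ with $\bar h>w_2-\ell_+$. Suppose that $g$ satisfies the bounds in Assumption 2.3, and that*

$$\operatorname{sd}\big(g(h+\ell)\big)\le\varepsilon\qquad(h\in H).$$

*Then there is a number $\gamma$ such that, whenever $\kappa(N)>0$,*

$$\int_W|g-\gamma|^2\,dw\le C\Big(\frac{\varepsilon^2}{\kappa(N)}+N^{-2r}\Big).$$

*Here $C$ may also depend on $W$ and $\bar h$.*

*Proof.* Let $\ell'$ be an independent copy of $\ell$. By hypothesis,

$$E\int_H|g(h+\ell)-g(h+\ell')|^2\,dh\le C\varepsilon^2 .$$

Choose $\nu\in(0,L/4]$ with $w_2\le\bar h+\ell_+-\nu$. The event $\{\ell>\ell_+-\nu,\ \ell'<\ell_-+\nu\}$ has a positive probability that does not depend on $g$. It therefore contains a realization $(l,l')$ for which the integral is at most $C\varepsilon^2$. Put $d=l-l'\in[L/2,L]$. Since $H+l\supset W$,

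$$\int_W|g(w)-g(w-d)|^2\,dw\le C\varepsilon^2 .\tag{5.6}$$

Take a smooth function $B\ge0$, supported in $[w_1,w_1+2d]\subset W$, with $\sum_{k\in\mathbb Z}B(w+kd)=1$. It can be obtained by rescaling a fixed function, so its first $r$ derivatives are bounded by $C$. Define

$$G(w)=\sum_{k\in\mathbb Z}B(w+kd)\,g(w+kd).$$

This function is $d$-periodic, and $|G^{(r)}|\le C$. For $w\in W$, the difference $G(w)-g(w)$ is a convex combination of terms $g(w+kd)-g(w)$ with $w+kd\in W$. Each such term telescopes into at most $|W|/d$ increments of the kind in (5.6). Therefore

$$\int_W|G-g|^2\,dw\le C\varepsilon^2 .\tag{5.7}$$

Let $H'=[w_1-\ell_-,\,w_1-\ell_-+d]$. Then $H'+[\ell_-,\ell_+]\subset W$, and hence $H'\subset H$. The hypothesis, (5.7) and Fubini's theorem give

$$\int_{H'}\operatorname{sd}\big(G(h+\ell)\big)^2\,dh\le C\varepsilon^2.$$

Write $G(w)=\sum_k\hat G_ke^{2\pi\mathrm ikw/d}$. By Parseval's identity, the last inequality reads

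$$d\sum_{k\ne0}|\hat G_k|^2\big(1-|\chi(2\pi k/d)|^2\big)\le C\varepsilon^2 .$$

Every frequency in this sum has absolute value at least $\omega_0$. The frequencies of absolute value at most $N$ thus contribute at most $C\varepsilon^2/\kappa(N)$ to $\sum_{k\ne0}|\hat G_k|^2$. The others contribute at most $CN^{-2r}$, by Parseval's identity for $G^{(r)}$. Take $\gamma=\hat G_0$ and use (5.7). □

### 5.3 Collectives with periodic risk aversion

**Lemma 5.4** *Let $0<\eta\le\frac12$ and $\omega_0\le\omega\le\eta^{-1/r}$. Give all $n$ agents the marginal utility*

$$u_i'(y)=\frac1y\exp\Big(-\frac\eta\omega\sin(\omega\log y)\Big).\tag{5.8}$$

*Then $u\in\mathcal U_n$, and*

$$\Delta_K(u)\ge\eta/C,\qquad \Lambda(u)\le C\eta^2\big(1-|\chi(\omega)|^2\big).$$

*Proof.* We have $g_i(w)=1+\eta\cos\omega w$, so Assumption 2.3 holds. The quantity $\min_c\int_K|\cos(\omega\log y)-c|^2dy$ is continuous and positive for $\omega\ge\omega_0$, and it tends to $|K|/2$ as $\omega\to\infty$. This gives the bound on $\Delta_K$.

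Fix any weights, and put $\rho=e^{2\pi/\omega}$. Since $u_i'(\rho y)=u_i'(y)/\rho$, the efficient rule satisfies $y_i(\rho x)=\rho y_i(x)$ for all $x>0$. Hence $s_i=y_i'$ is periodic in $\log x$, with period $2\pi/\omega$.

From (3.2) one obtains the curvature identity of Hara, Huang and Kuzmics (2007):

$$\frac{d\log s_i}{d\log x}=\frac xR\Big(T_i'(y_i)-\sum_ks_kT_k'(y_k)\Big).$$

Here $x/R\le M$ and $|T_k'-1|\le2\eta+4\eta\omega\le C\eta\omega$. So $\log s_i$ is $C\eta\omega$-Lipschitz in $\log x$. By periodicity,

$$|\log s_i(x)-\log s_i(x')|\le C\eta\operatorname{dist}\big(\omega\log(x/x'),2\pi\mathbb Z\big)\le C\eta\,|x^{\mathrm i\omega}-x'^{\,\mathrm i\omega}| .$$

Squaring and averaging over two independent outcomes gives

$$\operatorname{sd}(\log s_i)^2\le C\eta^2\big(1-|\chi(\omega)|^2\big).$$

Apply the second inequality in (4.2) with $q=R/ER$. By Lemma 4.3, it gives $\lambda\le C\sum_iv_i\operatorname{sd}(\log s_i)^2$. Since $\sum_iv_i=1$, the lemma follows. □

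### 5.4 The sharp bound

**Theorem 5.5** *Let $X$ satisfy Assumption 2.2 with $b=0$. There are constants $C\ge1$ and $\delta_0>0$, depending only on the law of $X$ and on $r$, $M$, $K$, such that for all $n\ge3$ and $0<\delta\le\delta_0$,*

$$C^{-1}\delta^2\,\kappa\big(C\delta^{-1/r}\big)\ \le\ \mu_n(\delta)\ \le\ C\delta^2\,\kappa\big(C^{-1}\delta^{-1/r}\big).\tag{5.9}$$

*Moreover, for all $n\ge3$, all $u\in\mathcal U_n$, and all $N$ with $\kappa(N)>0$,*

$$\Delta_K(u)^2\le C\Big(\frac{\Lambda(u)}{\kappa(N)}+N^{-2r}\Big).\tag{5.10}$$

*Proof.* We begin with (5.10). Put $\varepsilon^2=\Lambda(u)$ and $F^2=\varepsilon^2/\kappa(N)+N^{-2r}$, so that $\varepsilon\le F$. Since $\Delta_K\le C$, we may assume $\varepsilon^2\le\frac12$.

Suppose first that $n=3$. Choose an interval $W=[w_1,w_2]$ of length at least $2L$, with $w_2<\ell_+$, that contains $\log K$ and $[\ell_--\log3,\ \ell_+-\log3]$. Choose $\bar c\in(\frac13,1)$ such that $\bar h=\log\bar c>w_2-\ell_+$. On the interval $H$ of Lemma 5.3, the number $c=e^h$ is bounded away from zero. By (5.1), that lemma applies to each $g_i$, with $C\varepsilon$ in place of $\varepsilon$. It provides numbers $\bar\gamma_i$ with

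$$\|g_i-\bar\gamma_i\|_{L^2(W)}\le CF.$$

The function $\log u_i'(x/3)+\bar\gamma_i\log x$ has oscillation at most $\int_W|g_i-\bar\gamma_i|\le CF$. From (5.2) it follows that

$$|\bar\gamma_i-\bar\gamma_k|\operatorname{sd}(\ell)\le CF.$$

Since $\operatorname{sd}(\ell)>0$, we conclude that $\Delta_K(u)\le CF$.

For $n>3$, apply this result and Lemma 5.2 to each triple $\{1,2,i\}$. The constants that approximate the risk aversions of these triples are all within $CF$ of $\gamma_1$ in $L^2(K)$, and hence within $2CF$ of each other in that norm. This proves (5.10).

Now suppose that $\Delta_K(u)\ge\delta$, and take $N=(2C/\delta^2)^{1/(2r)}$ with the constant of (5.10). For small $\delta$ we have $N\ge\omega_0$. Then $\Lambda(u)\ge\delta^2\kappa(N)/(2C)$: this follows from (5.10) if $\kappa(N)>0$, and is trivial otherwise.

For the upper bound, use Lemma 5.4 with $\eta=C\delta$. Choose $\omega$ to minimize $1-|\chi(\omega)|^2$ on $[\omega_0,\eta^{-1/r}]$. Since $\kappa$ is nonincreasing, a single large constant serves in all places in (5.9). □

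**Corollary 5.6** *Let $n\ge3$, under the assumptions of Thm. 5.5.*

*(i) There is a constant $c>0$ with $\Lambda\ge c\Delta_K^2$ on $\mathcal U_n$ if and only if $\log X$ satisfies Cramér's condition. For no risk can the exponent 2 be lowered.*

*(ii) We have $\mu_n(\delta)>0$ for all $\delta>0$ if and only if $\log X$ is nonlattice.*

*Proof.* Under Cramér's condition, let $N\to\infty$ in (5.10). If the condition fails, then $\kappa(N)\to0$, and (5.9) gives $\mu_n(\delta)=o(\delta^2)$. In all cases $\mu_n(\delta)\le C\delta^2$ for small $\delta$. Part (ii) follows from (5.9) and the monotonicity of $\mu_n$. □

**Remark 5.7** If $X$ has a bounded density and $n\ge3$, then on $\mathcal U_n$,

$$C^{-1}\Delta_K^2\le\Lambda\le Cn\,\Delta_{(0,x_+)}^2,$$

where the right side uses Def. 3.2 with $(0,x_+)$ in place of $K$. The left inequality is Cor. 5.6(i).

For the right one, let $\gamma\in[1/M,M]$ attain the minimum in $\Delta=\Delta_{(0,x_+)}$, and put $Y_i=y_i(X)$. Since $y_i'\asymp v_i$, the density of $Y_i$ is at most $C/v_i$. Hence $\operatorname{sd}(\log\gamma_i(Y_i))\le C\Delta/\sqrt{v_i}$. The oscillation of $\log y_i-t/\gamma$ is at most

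$$C\int_{y_i(x_-)}^{y_i(x_+)}|\gamma_i(y)-\gamma|\,\frac{dy}y\le C\Delta/\sqrt{v_i}.$$

Thus $\operatorname{sd}(\log R_i-t/\gamma)^2\le C\Delta^2/v_i$. Now use Lemma 4.3 and (4.2) with $q=e^{t/\gamma}/Ee^{t/\gamma}$.

**Remark 5.8** For collectives in $\mathcal U_n$, $n\ge3$, in which each $\gamma_i$ is monotone, the bound $\Lambda\ge c\Delta_K^2$ holds without Cramér's condition. Indeed, if $g$ is monotone and $0<\zeta\le L/2$, then

$$\int_W|g(w)-g(w-d)|\,dw\ge\zeta\,|g(w_2-\zeta)-g(w_1)|.$$

By (5.6), $g$ varies by at most $C\varepsilon/\zeta$ on $[w_1,w_2-\zeta]$. With $W$ slightly enlarged and $\zeta$ small and fixed, this estimate replaces Lemma 5.3 in the proof of Thm. 5.5.

**Remark 5.9** Take $r=1$ and $\omega=1/\eta$ in (5.8). As $\eta\to0$ we have $\Lambda\le C\eta^2$, while the cautiousness is $T_i'(y)=1+\sin(\omega\log y)+O(\eta)$. So for $r=1$, whatever the risk, a small value of $\Lambda$ does not force the cautiousness itself to be close to a constant.

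## 6 Collectives with one-step convergence

PSW show in their Prop. 6.1 that equicautiousness is sufficient for convergence in one step. We now give a necessary and sufficient condition. Assumption 2.3 is not needed.

**Proposition 6.1** *Let $n\ge3$. Under Assumptions 2.1 and 2.2, the following are equivalent.*

*(a) For every claim vector, the mapping $\psi$ is constant.*

*(b) $\Lambda(u)=0$.*

*(c) One of the following two statements holds.*

- *(c1) All $b_i$ are finite, and there is $\gamma>0$ such that $x\mapsto(x-b)^\gamma u_i'(b_i+c(x-b))$ is constant on $A$, for each $i$ and each $c\in(0,1)$.*
- *(c2) All $b_i$ equal $-\infty$, and there are $\gamma>0$ and positive $\theta_i$ with sum 1 such that $x\mapsto e^{\gamma x}u_i'(c+\theta_ix)$ is constant on $A$, for each $i$ and each $c\in\mathbb R$.*

*Proof.* Assume (c), and fix any weights. Extend the efficient allocation at $x_-$ to $A$ by $y_i(x)=b_i+c_i(x-b)$ in case (c1), and by $y_i(x)=c_i+\theta_ix$ in case (c2). The extension solves (3.1). Thus, on $A$, the function $J$ is proportional to $(x-b)^{-\gamma}$ or to $e^{-\gamma x}$, whatever the weights. This gives (a).

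If (a) holds, then $\varphi$ maps into a single ray. Its Jacobian has rank one, which gives (b).

Assume (b). By (4.2) and continuity, all $p_i$ coincide on $A$, so each $s_i$ is constant on $A$. This holds for all weights. Fix $x\in A$ with $x>x_-$. By (3.2), the positive number $\zeta(x)=t(x;a)-t(x_-;a)$ does not depend on $a$. Define

$$h_i(y)=f_i\big(f_i^{-1}(y)+\zeta(x)\big)>y.$$

Every allocation of $x_-$ is efficient for some weights. Therefore

$$\sum_ih_i(y_i)=x\qquad\text{whenever }y_i>b_i\text{ and }\sum_iy_i=x_- .\tag{6.1}$$

Differentiation gives $h_i'(y_i)=h_k'(y_k)$. Because there is a third agent, $y_i$ can be varied while $y_k$ is held fixed. Hence all $h_i$ are affine, with a common slope $\rho$, on the intervals of values that occur in (6.1).

If $b_i$ is finite, then $h_i(b_i+)=b_i$, so $\rho>1$. If $b_i=-\infty$, then $h_i(y)>y$ for $y\to-\infty$ forces $\rho\le1$. So the bounds $b_i$ are either all finite or all infinite.

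In the finite case, (6.1) gives $\rho=(x-b)/(x_--b)$. The function $\xi_i(w)=-\log u_i'(b_i+e^w)$ satisfies

$$\xi_i(w+\log\rho)=\xi_i(w)+\zeta(x)\qquad\big(w<\log(x_--b)\big).$$

Consequently $\zeta(x)/\log\rho=\lim_{w\to-\infty}\xi_i(w)/w$. The left side does not depend on $i$, and the right side does not depend on $x$. Calling the common value $\gamma$, we obtain (c1).

In the infinite case, $h_i$ is affine on all of $\mathbb R$ and has no fixed point. Thus $h_i(y)=y+d_i(x)$, with $d_i(x)>0$ and $\sum_id_i(x)=x-x_-$. As before, the ratio $\zeta(x)/d_i(x)=\lim_{y\to-\infty}f_i^{-1}(y)/y$ does not depend on $x$. Hence $d_i(x)=\theta_i(x-x_-)$ and $\zeta(x)=\gamma(x-x_-)$ for suitable constants, which is (c2). □

**Corollary 6.2** *Let $n\ge3$ and $\Lambda(u)=0$, under Assumptions 2.1 and 2.2. If $b$ is finite and $\log(X-b)$ is nonlattice, then $u_i'(y)$ is proportional to $(y-b_i)^{-\gamma}$ for $0<y-b_i<x_+-b$, with a common $\gamma$. If $b=-\infty$ and $X$ is nonlattice, then all utilities are exponential.*

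*Proof.* In case (c1), comparison of $x_-$ with $x_+$ shows that $\xi_i(w)-\gamma w$ agrees with a continuous periodic function for $w<\log(x_+-b)$. By (c1), every difference of two points of $\log(A-b)$ is a period of that function. These differences generate a dense subgroup of $\mathbb R$, so the function is constant. In case (c2), apply the same argument to $\gamma w+\log u_i'(\theta_iw)$. □

**Example 6.3** In Example 7.3 of PSW, the outcomes are $e^z$ with $z=-2,-1.5,\dots,2$. Let $\omega=4\pi$, and give each agent the marginal utility

$$u'(y)=\int_0^\infty e^{-yz}\big(1+\cos(\omega\log z)\big)\,dz=\frac{1+\operatorname{Re}\big(\Gamma(1+\mathrm i\omega)\,y^{-\mathrm i\omega}\big)}{y}.$$

Condition (c1) holds with $\gamma=1$, so the iteration ends in one step for all claims and all initial points. Since the gamma function has no zeros, the utility is not HARA. The function $u'$ is completely monotone, so the example persists under the usual sign restrictions on higher derivatives.

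**Example 6.4** For two agents, both the lower bound in Thm. 5.5 and Cor. 6.2 fail. Let $X$ equal 6 with probability $\frac12$ and be uniform on $[1,2]$ otherwise. Cramér's condition holds.

Let $h_1$ be a smooth increasing diffeomorphism of $(0,\infty)$ that differs from the identity only on a nonempty set with compact closure in $(2,4)$. Put $h_2(y)=6-h_1(6-y)$ on $(2,4)$, and $h_2(y)=y$ elsewhere. Set $u_i'=1/h_i$.

For the weights $(c,1-c)$ and any $x\in A$, the efficient allocation is given by $h_1(y_1)=cx$ and $h_2(y_2)=(1-c)x$. So $J(x)=1/x$ on $A$, and $\Lambda=0$. If $h_1$ is close to the identity in $C^{r+1}$, then $u\in\mathcal U_2$. Nevertheless $\Delta_{[2,4]}(u)>0$.

## 7 Risks with finitely many outcomes

Computations use finitely many scenarios, and then Cramér's condition always fails. Let $X$ take the values $0<x_1<\dots<x_m$, each with positive $Q$-probability. If $m=2$, then $\log X$ is lattice. For $m\ge3$, put

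$$\beta_j=\frac{\log(x_j/x_1)}{\log(x_m/x_1)}\qquad(1<j<m).$$

Let $e^*$ be the infimum of the exponents $e>0$ for which a bound $\Lambda\ge c\Delta_K^e$, with $c>0$, holds on $\mathcal U_n$. We set $e^*=\infty$ if there is no such exponent. Recall that the *irrationality exponent* of an irrational number $\beta$ is the supremum of the numbers $\iota$ for which $|\beta-p/k|<k^{-\iota}$ has infinitely many rational solutions $p/k$.

**Proposition 7.1** *Let $n\ge3$ and $m\ge3$. Then*

$$e^*\ge2+\frac{2}{r(m-2)},$$

*with equality for Lebesgue almost all $(x_1,\dots,x_m)$. If $m=3$ and $\beta_2$ is irrational, with irrationality exponent $\iota\in[2,\infty]$, then*

$$e^*=2+\frac{2(\iota-1)}r.$$

*Proof.* Write $|z|_{\mathbb Z}$ for the distance from $z$ to the nearest integer, and put

$$D(z)=\min_{k\in\mathbb Z,\ 1\le k\le z}\ \max_j|k\beta_j|_{\mathbb Z}.$$

We have $1-|\chi(\omega)|^2=\frac12E|e^{\mathrm i\omega\ell}-e^{\mathrm i\omega\ell'}|^2$, with $\ell'$ an independent copy of $\ell$. It follows that

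$$1-|\chi(\omega_0z)|^2\asymp|z|_{\mathbb Z}^2+\max_j|z\beta_j|_{\mathbb Z}^2 .$$

If $k$ is an integer nearest to $z$, then $|k\beta_j|_{\mathbb Z}\le|z\beta_j|_{\mathbb Z}+|z|_{\mathbb Z}$. Therefore

$$C^{-1}D(z+1)^2\le\kappa(\omega_0z)\le CD(z)^2\qquad(z\ge1).$$

Since $\Delta_K$ is bounded and $\mu_n$ is nondecreasing, $e^*$ is determined by the behavior of $\mu_n$ near zero. Thm. 5.5 gives

$$e^*=2+\frac2r\limsup_{z\to\infty}\frac{\log(1/D(z))}{\log z}.$$

Dirichlet's theorem on simultaneous approximation states that $D(z)\le Cz^{-1/(m-2)}$ (Schmidt, 1980, Ch. II). This proves the inequality.

For $s>1/(m-2)$, the set of $\beta\in[0,1]^{m-2}$ with $\max_j|k\beta_j|_{\mathbb Z}<k^{-s}$ has measure at most $(2k^{-s})^{m-2}$, which is summable in $k$. By the Borel–Cantelli lemma, the upper limit equals $1/(m-2)$ for almost all $\beta$. For fixed $x_1$ and $x_m$, the mapping from the other outcomes to $\beta$ is a diffeomorphism onto its image. So the same holds for almost all outcomes.

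For $m=3$, the upper limit equals $\iota-1$ by the definition of $\iota$. □

**Example 7.2** Take $r=1$ and $n\ge3$, and let the outcomes be $1$, $2$, and $x>2$.

- For almost every $x$, we have $e^*=4$.
- For $x=4$, the eigenvalue can vanish for all claims in a collective that is not equicautious.
- For $x=3$, the exponent $e^*$ is twice the irrationality exponent of $\log2/\log3$. It is finite, because $|k\log2-p\log3|\ge\max(2,|k|,|p|)^{-C}$ for integers $k,p$ not both zero (Baker, 1975, Thm. 3.1).
- If $\log2/\log x$ is a Liouville number, then $\Lambda\to0$ forces $\Delta_K\to0$, but no power bound holds.

## 8 Conclusions and further research

The second eigenvalue of the composite iteration always measures the sensitivity of group preferences to redistribution. What it reveals about individual preferences depends on the risk. For three or more agents satisfying Assumption 2.3, Thm. 5.5 describes this dependence, up to constants, through the characteristic function of $\log X$. In particular, discretization matters. A truncated lognormal risk admits a quadratic lower bound, whereas its approximation on a geometric grid admits collectives that are not equicautious and have $\Lambda=0$.

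Several questions remain. Example 6.4 shows that two agents require a different criterion, which we have not determined. For utilities defined on the whole real line we have treated only the case $\Lambda=0$. Cor. 6.2 suggests that a quantitative version would involve the characteristic function of $X$ itself. Finally, the proof of Lemma 5.1 uses arbitrarily small claims to locate the origin of the Engel curves. It would be useful to know the best bound when every claim must exceed a fixed fraction of the total.
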